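# The Value of Randomization in Finite Populations: Sharp Worst-Case Bounds for Restricted and Partially Known Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the average treatment effect among $N$ units whose potential outcomes are arbitrary numbers in $[0,1]$. The design is known only to belong to a list of at most $2^\ell$ candidates, each of which falls short of $N$ fair coin tosses by at most $D$ bits. For any fixed confidence level above one half, we determine the shortest interval length that can be guaranteed for every such list. For all $N$, $D$ and $\ell$, it is of order $N^{-1/2}+D/N+\sqrt{D\min\{\ell,N\}}/N$. When $D/(\sqrt N\log N)\to\infty$ we find it exactly to first order. It is the largest width of an *infinite* population identified set, defined by two information constraints on an unobserved confounder. For any known design with entropy $H$ bits, a closed-form interval has expected length $1-H/N+O(N^{-1/2})$. If every candidate design keeps its sequential treatment probabilities bounded away from zero and one, length $O(N^{-1/2}+\ell/N)$ is attainable with no outcome model.

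## 1 Introduction

Treatment is seldom assigned by $N$ tosses of a fair coin. Experimenters discard assignments that look unbalanced, and administrators override some draws. In observational work the assignment rule is at best known to belong to a model. How much can be learned about causal effects from the randomness that remains, and what does it cost not to know the rule? This paper gives sharp worst-case answers for the average treatment effect (ATE) when outcomes lie in $[0,1]$.

Kline and Masten (2025) describe the two extremes. They define the finite population identified set as the set of parameter values compatible with the one dataset actually observed. For the ATE it has width one, and randomization does not narrow it. Under uniform randomization, however, they calibrate a balance assumption to obtain a valid confidence interval that shrinks to a point. They conjecture that most of their results carry over to other common designs, and they object that design-based theory treats the design as known. Their analysis leaves open what lies between the identified set and the confidence interval.

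We describe that range with two numbers. The *deficiency* $D$ measures missing randomness: no assignment has probability above $2^{D-N}$. The *complexity* $\ell$ measures missing knowledge: the design is one of at most $2^\ell$ candidates. Assignments may be arbitrarily dependent across units, and the choice among candidates may depend on the potential outcomes.

The first main contribution concerns a known design. If it has Shannon entropy $H$ bits, an explicit interval has finite-sample coverage and expected length $1-H/N+O(N^{-1/2})$ (theorem 1). Each missing potential outcome contributes $1/N$ to the width of the identified set. So, up to the usual sampling term, each bit of entropy is worth at least as much as observing one missing potential outcome, and for some designs it is worth no more. Intervals that contain the difference in means cannot match this guarantee (proposition 1).

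The second, and central, contribution covers partially known designs. Let $\mathcal L_N(D,\ell)$ be the shortest length that can be guaranteed for every list, at a fixed confidence level above one half. Theorem 2 shows that
$$\mathcal L_N(D,\ell)=(1+o(1))\,\Omega(D/N,\ell/N)\qquad\text{whenever } D/(\sqrt N\log N)\to\infty ,$$
uniformly in $\ell$. Here $\Omega(d,r)$ is the largest width of the classical identified set for the ATE under two restrictions on an unobserved confounder. Given the observed covariates, the confounder leaves at least $1-d$ bits of entropy in treatment, and it shares at most $r$ bits with treatment and outcome. An inference problem with one dependent assignment of a fixed population thus has the same answer as an identification problem in an infinite population.

The third contribution is the order of $\mathcal L_N(D,\ell)$ for all values of its arguments, attained by explicit intervals (theorems 3 and 4). Under sequential overlap, the same construction gives root-$N$ intervals for observational studies whenever $\ell=O(\sqrt N)$ (corollary 1).

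Our lower bounds concern the least favorable design or list. A particular design, such as matched pairs, can be much better than its entropy suggests. The constants are not tuned for very small populations, and the intervals for lists require a pass through every candidate.

### 1.1 The Approach in Brief

Any design can be read as a sequence of coin tosses, where the coin for unit $i$ depends on the assignments of units $1,\dots,i-1$. This is true even if the units were not assigned in that order. The entropies of these coins add up, on average, to the entropy of the design. If unit $i$'s coin has entropy $h_i$, we estimate the fraction $h_i$ of its effect by inverse probability weighting and leave the rest to worst-case bounds. This gives theorem 1.

An unknown design creates a second problem, shown in table 1. The same data can come from a design that favors units with high outcomes, or from fair coins and a real effect. A list with one design for every outcome pattern on $m$ units has about $m$ bits, and it can make the two explanations observationally equivalent on those units.

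| $i$ | $X_i$ | $Y_i$ | $(Y_i(0),Y_i(1))$, biased coins | $(Y_i(0),Y_i(1))$, fair coins |
|---|---|---|---|---|
| 1 | 1 | 1 | (1, 1) | (0, 1) |
| 2 | 0 | 0 | (0, 0) | (0, 1) |
| 3 | 1 | 1 | (1, 1) | (0, 1) |
| 4 | 0 | 1 | (1, 1) | (1, 0) |

*Table 1: One dataset and two explanations, with ATE equal to $0$ and to $1/2$.*

To limit this problem, we forecast each unit's data from the earlier units and let every candidate design bet against the forecasts. A design can bias our estimator only by having low entropy or by winning its bets. The forecasts can be chosen so that, whatever the outcomes, no candidate wins much more than $\ell$ bits. These two budgets are the two constraints that define $\Omega$.

### 1.2 Related Literature

Besides Kline and Masten (2025), finite-sample intervals under standard known designs are given by Sandoval et al. (2026) and Freidling (2026). Hull (2026) and Sudijono, Dobriban, and Tchetgen Tchetgen (2026) study minimax risk when the researcher chooses the design. Chen, Valiant, and Valiant (2020) compute nearly optimal linear estimators for an arbitrary known sampling design. Our question is what can be guaranteed from the amount of randomness and the amount of knowledge alone.

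For rerandomization (Morgan and Rubin 2012), Wang and Li (2022) develop asymptotics for the Mahalanobis criterion with vanishing acceptance probability. Banerjee et al. (2020) allow any criterion. They bound the worst-case payoff lost by selecting among $2^D$ draws by a term of order $\sqrt{D/N}$. For interval length, we find that this is the right order when the selection rule is unknown, and that it falls to $D/N$ when the rule is known.

Robins and Ritov (1997) showed that knowing the propensity score matters when outcomes are unrestricted. Rambachan and Roth (2025) study finite populations with unknown assignment probabilities. The closest rates to corollary 1 are those of Wang and Shah (2020), for sparse propensity scores, and Gu et al. (2026), for general nuisance classes. Both assume i.i.d. sampling, whereas corollary 1 gives finite-sample coverage for a fixed population with dependent assignments. Jin, Ren, and Zhou (2022) and Jiang, Wei, and Kocaoglu (2023) posit divergence or entropy bounds on confounding in infinite populations. Our constraints are different, and they are derived from a finite population problem.

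Several of our tools are borrowed. Weighting by sequential probabilities goes back to Raj (1956) and is standard in adaptive experiments (Li and Zhao 2026). Entropy weights appear in Zhou, Matsouaka, and Thomas (2020). The forecasts in theorem 2 use Hart's minimax argument for calibration (see Foster and Vohra 1998; Sandroni 2003), and those in theorem 3 use defensive forecasting (Vovk, Takemura, and Shafer 2005). Lattimore and György (2021) use a related duality to turn information inequalities into online algorithms. The lower bound in theorem 2 uses the soft covering argument of Wyner (1975) and Han and Verdú (1993).

## 2 Setup

Each unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(0)$ and $Y_i(1)$. Let $\tau_i=Y_i(1)-Y_i(0)$ and $\mathrm{ATE}=N^{-1}\sum_i\tau_i$. The data are the treatments $\mathbf X\in\{0,1\}^N$ and the outcomes $Y_i=Y_i(X_i)$. We write $\log$ for the base 2 logarithm, $\ln$ for the natural one, and $h(p)=-p\log p-(1-p)\log(1-p)$. Throughout, $\alpha\in(0,1/2)$ is fixed and the next two assumptions hold.

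**Assumption A1** (Bounded outcomes). $Y_i(x)\in[0,1]$ for all $i$ and $x$.

**Assumption A2** (Listed design). $\mathbf X$ is drawn from a distribution $\mu$ on $\{0,1\}^N$, called the design, which belongs to a known finite list $\mathcal M$.

Covariates may enter through the list in any way. Under A1, the identified set for the ATE is the interval of width one obtained by setting each missing outcome to 0 or 1 (Manski 1990; Kline and Masten 2025).

**Definition 1.** An interval, computed from the data and possibly from independent random numbers, is *valid for* $\mathcal M$ if it contains the ATE with probability at least $1-\alpha$ for every $\mu\in\mathcal M$ and every population satisfying A1. Let $\mathcal L(\mathcal M)$ be the infimum of the numbers $w$ such that some valid interval always has length at most $w$. For $D\in[0,N]$ and $\ell\ge0$, let
$$\mathcal L_N(D,\ell)=\sup\Big\{\mathcal L(\mathcal M):\ |\mathcal M|\le2^\ell,\ \ \max_{\mathbf x}\mu(\mathbf x)\le2^{D-N}\text{ for all }\mu\in\mathcal M\Big\}.$$

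For example, tossing fair coins until the assignment passes a test with acceptance probability $2^{-D}$ gives deficiency $D$. A published test has $\ell=0$, and a test chosen in private from a menu has $\ell$ equal to the log of the menu's size. Validity is required for every pairing of a design with a population, so that choice may have been made with full knowledge of the potential outcomes.

The *sequential propensities* of $\mu$ are
$$p_i^\mu=\mu(X_i=1\mid X_1,\dots,X_{i-1}),$$
with $p_i^\mu=1/2$ after a history of probability zero. We omit the superscript for the true design. Let $\pi_i=X_ip_i+(1-X_i)(1-p_i)$, so that $\prod_i\pi_i=\mu(\mathbf X)$.

## 3 A Known Design

Let $h_i=h(p_i)$, and define
$$\widehat\theta_{\rm ent}=\frac1N\sum_{i=1}^N(2X_i-1)\Big(Y_i-\frac12\Big)\Big(\frac{h_i}{\pi_i}+1-h_i\Big).$$

**Theorem 1.** Suppose $N\ge2\ln(2/\alpha)$.

1. Let $\mu$ be any design, with Shannon entropy $H$ bits. The interval
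$$\widehat\theta_{\rm ent}\pm\Bigg(\frac1{2N}\sum_{i=1}^N(1-h_i)+\sqrt{\frac{8\ln(2/\alpha)}N}\Bigg)$$
is valid for $\{\mu\}$. Its expected length is $1-H/N+2\sqrt{8\ln(2/\alpha)/N}$.
2. For each integer $H\in[0,N]$ there are a design with entropy $H$ and a population at which every valid interval has length at least $1-H/N$ with probability at least $1-2\alpha$.

Part 1 needs no overlap and no restriction on dependence. Deficiency at most $D$ implies $H\ge N-D$. Hence any published rerandomization of fair coins with acceptance probability at least $2^{-\sqrt N}$ still permits root-$N$ inference. The choice of estimator matters for this conclusion.

**Proposition 1.** Let $N$ be even and $4\le D\le N$. There is a design with deficiency at most $D$ that treats each unit with probability $1/2$, and a population, such that the difference in means always misses the ATE by at least $\frac18\sqrt{D/N}$.

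Kline and Masten's identified sets under approximate mean balance always contain the difference in means. With $D=\sqrt N$, any valid calibration of them must therefore have length of order at least $N^{-1/4}$ in this example, with probability at least $1-\alpha$. Theorem 1 gives order $N^{-1/2}$.

## 4 A Partially Known Design

### 4.1 An Infinite Population Identified Set

An *infinite population model* is a joint distribution of $(V,U,X,Y(0),Y(1))$ such that $X$ is independent of $(Y(0),Y(1))$ given $(V,U)$. The variables $V$ and $U$ take finitely many values, and the other three are binary. The researcher knows the distribution of the covariate $V$ together with $O=(X,Y(X))$. The confounder $U$ is unobserved. For $d,r\ge0$, consider the assumptions
$$H(X\mid V,U)\ge1-d\qquad\text{and}\qquad I(U;O\mid V)\le r,\tag{1}$$
where $H$ and $I$ are conditional entropy and conditional mutual information in bits.

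**Definition 2.** $\Omega(d,r)$ is the supremum of the difference in $\mathbb E[Y(1)-Y(0)]$ between two models that satisfy (1) and have the same distribution of $(V,O)$.

So $\Omega(d,r)$ is the width of the usual identified set under (1), maximized over observed distributions. It does not involve $N$, $\alpha$, or any dependence across units.

### 4.2 The Main Result

**Theorem 2.** There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $N\ge1$, $0<D\le N$ and $\ell>0$,
$$\left|\frac{\mathcal L_N(D,\ell)}{\Omega(D/N,\ell/N)}-1\right|\le C_\alpha\frac{\sqrt N\,\log(N+4)}{\min\{D,\ell\}}.\tag{2}$$
Moreover, if $D/(\sqrt N\log N)\to\infty$, the ratio in (2) tends to one uniformly over $\ell\ge0$.

In this correspondence, $U$ stands for the identity of the design in use, and $V$ for what the earlier units have revealed. The first constraint in (1) spreads the missing $D$ bits across units. The second spreads the $\ell$ bits that the data can reveal about the design. Confounding that uses more information than this can be detected and removed. Confounding within the budget can be hidden by a suitable list.

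The first-order length does not depend on $\alpha$. In this regime the confidence interval behaves like an identified set: accepting 51% coverage in place of 99% gains nothing to first order.

### 4.3 The Shape of $\Omega$

**Proposition 2.** $\Omega$ is concave, nondecreasing in each argument, and at most one. For $0<d\le1$ and $r\ge0$:

1. $\Omega(d,r)\ge d$ and $\Omega(d,0)=d$. Moreover, $\Omega(d,r)/d\to1$ as $r/d\to0$, uniformly in $d$.
2. $\Omega(d,r)\le4\ln2\,\big(d+\sqrt{dr}\big)$. Moreover, $\Omega(d,r)/\sqrt{dr}\to4\ln2$ as $r\to0$ and $d/r\to0$.

At $d=1$ we recover the width of the finite population identified set. Under the growth condition of theorem 2, the optimal length is asymptotic to $D/N$ when $\ell\ll D$, and to $4\ln2\,\sqrt{D\ell}/N$ when $D\ll\ell\ll N$.

## 5 Explicit Intervals and Observational Studies

### 5.1 An Explicit Interval

The interval behind theorem 2 is randomized, and (2) is uninformative for small $D$. We now give a simpler, nonrandomized interval.

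Fix $\eta\in(0,1/2]$ and a *reference design* $Q$ whose sequential propensities $q_i$ always lie in $[\eta,1-\eta]$. Suppose that, for some $D\ge0$, $\mu\le2^DQ$ for all $\mu\in\mathcal M$. When $Q$ consists of fair coins, this is the deficiency bound. Set $v_i=q_i(1-q_i)$ and
$$L=\ln(2|\mathcal M|),\qquad B=\Big(\sqrt{D\ln2+\ln(2/\alpha)}+\sqrt{\ln(2/\alpha)}\Big)^2,\qquad\kappa=4\eta^2\sqrt{L/B}.$$
Define transformed outcomes $Z_i(1)=Y_i(1)(1-q_i)/q_i$ and $Z_i(0)=Y_i(0)q_i/(1-q_i)$. They lie in $[0,\bar z]$, where $\bar z=(1-\eta)/\eta$, and $Z_i=Z_i(X_i)$ is observed. With $t_i^\mu=(p_i^\mu-q_i)/v_i$, let
$$\Psi_i=\frac1{2|\mathcal M|}\sum_{\mu\in\mathcal M}\sum_{s=\pm1}\exp\sum_{k\le i}\Big\{s\kappa t_k^\mu(Z_k-f_k)-\tfrac18(\kappa\bar zt_k^\mu)^2\Big\}.$$

The forecasts $f_i\in[0,\bar z]$ are chosen in order. Write $\Psi_i(f,z)$ for the value of $\Psi_i$ when $(f_i,Z_i)=(f,z)$.

- If $\Psi_i(0,\bar z)\le\Psi_i(0,0)$, set $f_i=0$.
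- Otherwise, if $\Psi_i(\bar z,\bar z)\ge\Psi_i(\bar z,0)$, set $f_i=\bar z$.
- Otherwise, let $f_i$ be the smallest solution in $[0,\bar z]$ of $\Psi_i(f,\bar z)=\Psi_i(f,0)$, which exists by continuity.

Each $f_i$ depends only on the data of earlier units. The estimator is
$$\widehat\theta=\frac1N\sum_{i=1}^N\frac{X_i-q_i}{v_i}(Y_i-f_i).$$

**Theorem 3.** If $Q$ is as above and $\mu\le2^DQ$ for all $\mu\in\mathcal M$, then the interval $\widehat\theta\pm K$ is valid for $\mathcal M$, where
$$K=\frac{\sqrt{8N\ln(4/\alpha)}+B+\sqrt{LB}}{2\eta^2N}.$$

This is a design-based sensitivity analysis in the sense of Kline and Masten. By identity (3) in the appendix, $\widehat\theta-\mathrm{ATE}$ is the weighted imbalance in the residuals $(1-q_i)Y_i(1)+q_iY_i(0)-f_i$. Intersected with the worst-case bounds, $\widehat\theta\pm K$ is therefore the finite population identified set when that imbalance is at most $K$.

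### 5.2 The Optimal Order

**Theorem 4.** There are constants $0<c_\alpha<C_\alpha$, depending only on $\alpha$, such that for all $N\ge1$, $0\le D\le N$ and $\ell\ge0$,
$$c_\alpha\le\frac{N\,\mathcal L_N(D,\ell)}{\sqrt N+D+\sqrt{D\min\{\ell,N\}}}\le C_\alpha .$$

Root-$N$ inference can thus be guaranteed if and only if $D(D+\min\{\ell,N\})=O(N)$. A known rule adds order $D/N$ to the length, and a wholly unknown rule adds order $\sqrt{D/N}$.

### 5.3 Observational Studies

In an observational study the design may be far from fair coins. Under overlap, the list itself supplies a reference design.

**Corollary 1.** Fix $\eta\in(0,1/2)$ and $0\le\ell\le N$. Consider the lists of at most $2^\ell$ designs whose sequential propensities always lie in $[\eta,1-\eta]$. The supremum of $\mathcal L(\mathcal M)$ over these lists is of order $N^{-1/2}+\ell/N$, with constants depending only on $\alpha$ and $\eta$. Theorem 3 attains this order when $Q$ is the average of the designs in the list.

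Parametric models can be discretized. Suppose treatments are independent and follow a logit model in $k$ covariates, each bounded by one in absolute value. Suppose the coefficient vector has at most $n\le k$ nonzero entries, whose absolute values sum to at most a known constant. Round each coefficient toward zero to a multiple of $1/(2nN)$. This changes $\ln\mu(\mathbf x)$ by at most $1/2$, so an interval with error rate $\alpha/2$ for the rounded models is valid for all of them. Its length is $O(N^{-1/2}+n\log(2kN)/N)$.

Kline and Masten observe that, under the conventional definition of identification, overlap alone point identifies every potential outcome. Corollary 1 with $\ell=N$ shows that overlap alone does not permit shrinking intervals. A model for treatment assignment does permit them, provided it can be described in $o(N)$ bits.

## 6 Conclusion

With bounded outcomes, the finite population identified set and the root-$N$ confidence interval are two ends of one scale. The worst-case position on it is set by the number of bits missing from the assignment and the number needed to name the design. When the first number is large compared with $\sqrt N\log N$, the optimal length is, to first order, the width of an infinite population identified set. Two questions remain open: whether $\Omega$ has a closed form between the regimes of proposition 2, and whether the intervals can be computed efficiently for large structured lists.

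## A Proofs of Main Results

Below, $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$. Both may change from line to line. $\mathrm{KL}$ denotes Kullback–Leibler divergence in bits.

For $q\in(0,1)$ let $m_i(q)=(1-q)Y_i(1)+qY_i(0)$. Checking the two values of $X_i$ shows that, for any real $f$,
$$\frac{X_i-q}{q(1-q)}(Y_i-f)-\tau_i=\frac{X_i-q}{q(1-q)}\big(m_i(q)-f\big).\tag{3}$$
We also use two elementary facts.

**(F1)** If a random variable takes at most four values, the $\log$ of its probability, or of any conditional probability of it, has second moment below 5. This holds because $x\log^2x\le1.13$ on $[0,1]$.

**(F2)** A sum of $n$ independent fair signs is at least $\sqrt n/2$ with probability above $1/16$. Its fourth moment is at most $3n^2$, so the Paley–Zygmund inequality and symmetry give probability at least $3/32$.

### Proof of theorem 1

**Part 1.** Let $c_i=(2X_i-1)(Y_i-1/2)$ and $\xi_i=h_i(c_i/\pi_i-\tau_i)$. A1 gives $|c_i-\tau_i|\le1/2$, so
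$$N|\widehat\theta_{\rm ent}-\mathrm{ATE}|\le\Big|\sum_i\xi_i\Big|+\frac12\sum_i(1-h_i).$$
If $p_i\in\{0,1\}$, then $\xi_i=0$. Otherwise (3) gives
$$\xi_i=h_i\,\frac{X_i-p_i}{p_i(1-p_i)}\Big(m_i(p_i)-\frac12\Big),$$
which has mean zero given $X_1,\dots,X_{i-1}$.

Put $p=\min\{p_i,1-p_i\}$ and $z=h_i/p$. Then $|\xi_i|\le z/2$, and the conditional variance of $\xi_i$ is at most $z^2p/2$. Since $h(p)\le p\log(e/p)$, we have $p\le e2^{-z}$. So for $|\lambda|\le1/2$,
$$\mathbb E[e^{\lambda\xi_i}\mid X_1,\dots,X_{i-1}]\le1+\frac{\lambda^2}2\cdot\frac e2z^22^{-z}e^{z/4}\le e^{2\lambda^2}.$$
The last step uses $\max_{z\ge0}\frac e2z^22^{-z}e^{z/4}=2/\{e(\ln2-1/4)^2\}<4$.

Chernoff's bound with $\lambda=\sqrt{\ln(2/\alpha)/(2N)}\le1/2$ shows that $|\sum_i\xi_i|\le\sqrt{8N\ln(2/\alpha)}$ with probability at least $1-\alpha$. The chain rule for entropy gives $\mathbb E\sum_ih_i=H$.

**Part 2.** Put the first $N-H$ units in control and toss fair coins for the rest. Compare the population with all outcomes zero to the one in which $Y_i(1)$ is changed to 1 for $i\le N-H$. The data have the same distribution under both, and the ATEs are $0$ and $1-H/N$. A valid interval contains both values with probability at least $1-2\alpha$. ∎

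The argument for part 2 works for every $N$. Hence
$$\mathcal L_N(D,\ell)\ge\lfloor D\rfloor/N.\tag{4}$$

### Proof of proposition 1

Choose signs $u_1,\dots,u_N$ that sum to zero, and let $T=\sum_iu_i(2X_i-1)=2\sum_iu_iX_i$. Put $k=\lfloor D/4\rfloor\ge D/8$ and $n=\lfloor N/k\rfloor\ge N/(2k)$.

Under fair coins, apply (F2) to $k$ disjoint blocks of $n$ units. The leftover units have a nonnegative sum with probability at least $1/2$. By symmetry, the event $|T|\ge k\sqrt n/2$ has probability at least $16^{-k}\ge2^{-D}$.

Let $\mu$ be uniform on this event. It is invariant under exchanging the two groups, so each unit is treated with probability $1/2$. The group sizes $N_1$ and $N_0$ are positive because $T\ne0$. If $Y_i(0)=Y_i(1)=(1+u_i)/2$, the ATE is zero and the difference in means is $TN/(4N_1N_0)$. Its absolute value is at least $|T|/N\ge\frac18\sqrt{D/N}$. ∎

### Two lemmas for theorem 2

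**Lemma 1.** $\Omega$ is concave and nondecreasing on $[0,\infty)^2$, with values in $[0,1]$. For $d\le1$ and any $\eta\in(0,1/2)$,
$$d\le\Omega(d,r)\le\frac d{1-h(\eta)}+\frac{3r}{\eta^2}.$$

*Proof.* Monotonicity is immediate, and the worst-case bounds give $\Omega\le1$. Two pairs of models can be mixed using a coin that is recorded in $V$. This averages the effects and both quantities in (1), which proves concavity. For the lower bound, take $U$ constant, let $V$ mark a share $d$ of units that are never treated, and give the others fair coins.

For the upper bound, take two models as in definition 2 and condition on $V=v$. Let $q(x)$ be the probability of treatment $x$, which is common to both models.

Suppose $q(1)\notin[\eta,1-\eta]$. The two conditional effects differ by at most one, and in either model $1-H(X\mid U,V=v)\ge1-h(\eta)$. These values of $v$ therefore contribute at most $d/(1-h(\eta))$ in total.

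Suppose instead that $q(1)\in[\eta,1-\eta]$. Fix one model and one arm $x$. Let $\bar y$ be the observed mean outcome in that arm, and put
$$\rho=\mathbb P(X=x\mid U)/q(x),\qquad \varepsilon=\mathbb E[Y(x)\mid U]-\bar y.$$
Since $\mathbb E[\rho\varepsilon]=0$,
$$\mathbb E[Y(x)]-\bar y=\mathbb E[(1-\rho)^2\varepsilon]+\mathbb E[(1-\rho)\rho\varepsilon].$$
Let $\Delta$ be the total variation distance between the law of $O$ given $U$ and the law of $O$. Then $|1-\rho|\le\Delta/\eta$. Also $q(x)\rho\varepsilon$ is the mean, given $U$, of $\mathbb 1(X=x)(Y-\bar y)$. That variable has mean zero and lies in an interval of length one, so $|\rho\varepsilon|\le\Delta/\eta$. By Pinsker's inequality,
$$|\mathbb E[Y(x)]-\bar y|\le2\,\mathbb E[\Delta^2]/\eta^2\le(\ln2)\,I(U;O\mid V=v)/\eta^2.$$
Summing over two arms and two models and averaging over $v$ gives at most $(4\ln2)r/\eta^2\le3r/\eta^2$. ∎

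A *type* is a triple $u=(p,y_0,y_1)\in[0,1]^3$. It has effect $\tau(u)=y_1-y_0$ and entropy shortfall $\delta(p)=1-h(p)$. It also defines a distribution $P_u$ on the four cells $o=(x,y)\in\{0,1\}^2$, under which $x$ is Bernoulli($p$) and $y$ given $x$ is Bernoulli($y_x$). Write $P_u\phi$ for the mean of a function $\phi$ on the cells.

Let $\mathcal G$ be the finite set of distributions on the cells whose four probabilities are positive multiples of $1/(N+4)$. Put $\lambda_N=\log(N+4)$. Giving cell $o$ at least $\lfloor NP(o)\rfloor+1$ of the $N+4$ shares shows that
$$\text{every distribution }P\text{ on the cells satisfies }P\le(1+4/N)F\text{ for some }F\in\mathcal G.\tag{5}$$

**Lemma 2.** Suppose $a,b,c\ge0$ and $\Omega(d,r)\le ad+br+c$ for all $d,r\ge0$. For each $F\in\mathcal G$ there is a function $\phi_F$ on the cells, with $|\phi_F|\le(a+b\lambda_N+c)/2$, that has the following property. For every $p\in[0,1]$ and $s=\pm1$ there is $R_{F,p,s}\in\mathcal G$ such that $g_{F,p,s}=\log(R_{F,p,s}/F)$ satisfies
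$$s\{\tau(u)-P_u\phi_F\}\le\tfrac12\{a\,\delta(p)+b\,P_ug_{F,p,s}+c\}+3b/N\tag{6}$$
for all types $u$ with first coordinate $p$.

*Proof.* **1. Symmetrization.** Let $\omega^+$ and $\omega^-$ be finitely supported distributions of types that give the same average of $P_u$. Each defines a model with constant $V$ in which $U$ is the type. Let $\theta^\pm$, $d^\pm$ and $r^\pm$ be the values of $\mathbb E[Y(1)-Y(0)]$, $1-H(X\mid U)$ and $I(U;O)$ in these models.

To *flip* a model, replace each $Y(x)$ by $1-Y(x)$. This negates the effect and preserves the other two quantities. Now let $V$ be a fair coin. Build one model from $\omega^+$ on heads and flipped $\omega^-$ on tails. Build another from $\omega^-$ on heads and flipped $\omega^+$ on tails. They have the same law of $(V,O)$, and their effects are $\pm(\theta^+-\theta^-)/2$. Therefore
$$\theta^+-\theta^-\le\tfrac a2(d^++d^-)+\tfrac b2(r^++r^-)+c.$$
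Define $k(u)=\frac12\{a\,\delta(p)+b\,\mathrm{KL}(P_u\|F)+c\}$. The average of $\mathrm{KL}(P_u\|F)$ under $\omega^\pm$ is at least $r^\pm$, so
$$\int(\tau-k)\,d\omega^+\le\int(\tau+k)\,d\omega^-.\tag{7}$$

**2. Duality.** Consider the following linear inequalities in $\phi\in\mathbb R^4$:
$$\tau(u)-k(u)\le P_u\phi\le\tau(u)+k(u).\tag{8}$$
Suppose those for some finite set of types had no solution. Farkas' lemma would give nonnegative weights $\omega^\pm$ with $\int P_u\,d\omega^+=\int P_u\,d\omega^-$ that violate (7). Summing over cells shows that the two total weights are equal, and they cannot be zero. Normalizing them gives a contradiction.

The four types $(x,y,y)$ with $x,y\in\{0,1\}$ confine $\phi$ to the compact set $|\phi|\le(a+b\lambda_N+c)/2$. By compactness, some $\phi_F$ in this set satisfies (8) for all types.

**3. Linearization.** If $b=0$, then (8) gives (6) with $R_{F,p,s}=F$. Suppose $b>0$, and fix $p$ and $s$. Let $u^*$ maximize the continuous function
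$$J(u)=s\{\tau(u)-P_u\phi_F\}-\tfrac b2\mathrm{KL}(P_u\|F)$$
over $(y_0,y_1)\in[0,1]^2$. If arm $x$ has positive probability, then $y_x^*\in(0,1)$, because the divergence has infinite slope at the endpoints. So
$$A(u)=s\{\tau(u)-P_u\phi_F\}-\tfrac b2P_u\log(P_{u^*}/F)$$
is finite and affine in $(y_0,y_1)$, where cells in an arm of probability zero are omitted.

The difference $A-J=\frac b2\mathrm{KL}(P_u\|P_{u^*})$ has value zero and gradient zero at $u^*$. The first-order condition for $J$ therefore shows that $u^*$ also maximizes $A$. With (8),
$$A(u)\le A(u^*)=J(u^*)\le\tfrac12\{a\,\delta(p)+c\}.$$
By (5), choose $R_{F,p,s}\in\mathcal G$ with $P_{u^*}\le(1+4/N)R_{F,p,s}$. Since $\frac12\log(1+4/N)\le3/N$, we obtain (6). ∎

### Proof of theorem 2

Write $d=D/N$, $r=\ell/N$ and $\Omega=\Omega(d,r)$.

**Part 1: The upper bound.** The point $(d,r)$ is interior to $[0,\infty)^2$. By lemma 1 there is a supporting plane at it. That is, there are $a,b,c\ge0$ as in lemma 2 with
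$$ad+br+c=\Omega.\tag{9}$$
Extend $\phi_F$ and $g_{F,p,s}$ to $y\in[0,1]$ by linear interpolation. Fix a list $\mathcal M$ as in definition 1.

*Construction.* We choose random forecasts $F_1,\dots,F_N\in\mathcal G$ in order. Define
$$G_i^{\mu,s}=\sum_{k\le i}g_{F_k,p_k^\mu,s}(X_k,Y_k),\qquad\Phi_i=\frac1{2|\mathcal M|}\sum_{\mu,s}2^{G_i^{\mu,s}},$$
so that $\Phi_0=1$. Before reading unit $i$'s data, form the finite payoff matrix
$$T(F,o)=\frac1{2|\mathcal M|}\sum_{\mu,s}2^{G_{i-1}^{\mu,s}}\,\frac{R_{F,p_i^\mu,s}(o)}{F(o)}.$$
For any distribution $P$ of $o$, the forecast $F$ given by (5) satisfies $\sum_oP(o)T(F,o)\le(1+4/N)\Phi_{i-1}$. By von Neumann's minimax theorem, there is a distribution of $F$ under which the mean of $T(F,o)$ obeys this bound for all four cells $o$. Draw $F_i$ from it, using fresh independent randomness. The estimator is
$$\widetilde\theta=\frac1N\sum_{i=1}^N\phi_{F_i}(X_i,Y_i).$$

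*Coverage.* Fix a population and a true design $\mu\in\mathcal M$. Given the earlier data and forecasts, $F_i$ and $X_i$ are independent, and $X_i$ is Bernoulli($p_i$). Convexity of the exponential gives
$$\Phi_i\le(1-Y_i)\,T(F_i,(X_i,0))+Y_i\,T(F_i,(X_i,1)).$$
Hence $\mathbb E\Phi_N\le(1+4/N)^N\le e^4$. By Markov's inequality, with probability at least $1-\alpha/4$,
$$G_N^{\mu,s}\le\ell+C_\alpha\quad\text{for both signs }s.\tag{10}$$

Next, $\log(2\pi_i)$ has conditional mean $\delta(p_i)$ and, by (F1), conditional variance below 5. These terms sum to $\log(2^N\mu(\mathbf X))\le D$. By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$\sum_i\delta(p_i)\le D+C_\alpha\sqrt N.\tag{11}$$

Finally, let $\zeta_i^s$ be the value of $s\phi_{F_i}+\frac b2g_{F_i,p_i,s}$ at $(X_i,Y_i)$, and let $\bar\zeta_i^s$ be its mean given the past and $F_i$. This mean is the expectation under $P_u$ for $u=(p_i,Y_i(0),Y_i(1))$. So (6) reads
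$$s\tau_i-\bar\zeta_i^s\le\tfrac12\{a\,\delta(p_i)+c\}+3b/N.$$
Summing over $i$ gives
$$sN(\mathrm{ATE}-\widetilde\theta)\le\frac12\Big\{a\sum_i\delta(p_i)+bG_N^{\mu,s}+cN\Big\}+3b+\sum_i(\bar\zeta_i^s-\zeta_i^s).$$
The last sum is a martingale, and $|\zeta_i^s|\le a+c+b\lambda_N$. For each sign, it is at most $C_\alpha(a+c+b\lambda_N)\sqrt N$ with probability at least $1-\alpha/4$.

Combining this with (9)–(11), with probability at least $1-\alpha$,
$$2|\widetilde\theta-\mathrm{ATE}|\le\Omega+C_\alpha\frac{a+c+b\lambda_N}{\sqrt N}.$$
The right side is thus the length of a valid interval. By (9) and $d\le1$, we have $a+c\le\Omega/d$ and $b\le\Omega/r$. This proves the upper half of (2).

**Part 2: The lower bound.** Let $t=M\sqrt N$, where $M\ge1$ will depend only on $\alpha$. We show that
$$\mathcal L_N(D,\ell)\ge\Omega\cdot\big(1-5t/\min\{D,\ell\}\big).\tag{12}$$
We may assume $\min\{D,\ell\}>5t$. Take two models that have the same law of $(V,O)$ and satisfy (1) with parameters $(D-3t)/N$ and $(\ell-3t)/N$. Call their effects $\theta^+$ and $\theta^-$.

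*A random list.* Draw $V_1,\dots,V_N$ independently from the common law of $V$. For each of the two models, draw $n=\lfloor2^{\ell-1}\rfloor$ sequences $(U_1^j,\dots,U_N^j)$, $j=1,\dots,n$. Given the $V_i$, all entries are independent, and $U_i^j$ follows that model's law of $U$ given $V=V_i$. Call all these draws the *codebook*.

Fix one model, with effect $\theta$. Each index $j$ defines a design and a prior:

- the design $\nu_j$ treats units independently, with probabilities $\mathbb P(X=1\mid V_i,U_i^j)$;
- the prior draws the pairs $(Y_i(0),Y_i(1))$ independently from their laws given $(V_i,U_i^j)$.

Consider the experiment that draws $j$ uniformly, then draws a population from prior $j$ and, independently, an assignment from $\nu_j$. Let $O_i=(X_i,Y_i)$ and
$$\Lambda_j=\prod_i\frac{\mathbb P(O_i\mid V_i,U_i^j)}{\mathbb P(O_i\mid V_i)}.$$
Averaged over the codebook, the $N$ units are i.i.d. draws from the model. So $\log(2^N\nu_j(\mathbf X))$ has mean at most $D-3t$, and $\log\Lambda_j$ has mean at most $\ell-3t$. By (F1) and Chebyshev's inequality, each of the following events has probability at most $C/M^2$:
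$$E_1=\{|\mathrm{ATE}-\theta|>t/N\},\qquad E_2=\{\nu_j(\mathbf X)>2^{D-1-N}\},\qquad E_3=\{\Lambda_j>2^{\ell-2t}\}.$$

*The data hide the model.* Let $\mathbb Q=\prod_i\mathbb P(O_i\mid V_i)$, which is the same for both models. Given the codebook, the data have density $n^{-1}\sum_j\Lambda_j$ with respect to $\mathbb Q$. For fixed $V_1,\dots,V_N$ and a fixed data value in the support of $\mathbb Q$, the $\Lambda_j$ are i.i.d. with mean one.

Split $\Lambda_j$ according to whether it exceeds $2^{\ell-2t}$. The lower part has variance at most $2^{\ell-2t}$. The mean of the upper part, integrated against $\mathbb Q$ and the law of the $V_i$, is $\mathbb P(E_3)$. Since $n\ge2^{\ell-2}$,
$$\mathbb E\int\Big|\frac1n\sum_j\Lambda_j-1\Big|\,d\mathbb Q\le\sqrt{2^{\ell-2t}/n}+2\,\mathbb P(E_3)\le2^{1-t}+C/M^2.\tag{13}$$

*Enforcing the deficiency bound.* Form $\mu_j$ from $\nu_j$ by removing the mass on assignments with $\nu_j(\mathbf x)>2^{D-1-N}$ and spreading it uniformly over $\{0,1\}^N$. Then $\mu_j\le2^{-N}(2^{D-1}+1)\le2^{D-N}$. Given the codebook, replacing $\nu_j$ by $\mu_j$ changes the experiment by at most $\mathbb P(E_2\mid\text{codebook})$ in total variation. The designs $\mu_j$ from the two models form a list with at most $2^\ell$ members.

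*Conclusion.* For each model, add three quantities, all conditional on the codebook: the probability of $E_1$, the probability of $E_2$, and the total variation distance between the law of the data and $\mathbb Q$. By (13), the total over both models has expectation below $1-2\alpha$ once $M$ is large. Fix a codebook for which the total is below $1-2\alpha$.

An interval that is valid for the resulting list covers the ATE with probability at least $1-\alpha$ in each modified experiment. Under $\mathbb Q$ it therefore has positive probability of coming within $t/N$ of both $\theta^+$ and $\theta^-$. Taking the supremum over pairs of models,
$$\mathcal L_N(D,\ell)\ge\Omega\Big(\frac{D-3t}N,\frac{\ell-3t}N\Big)-\frac{2t}N.$$
By monotonicity, concavity and nonnegativity, the first term is at least $(1-3t/\min\{D,\ell\})\,\Omega$. Since $\Omega\ge D/N$, we have $2t/N\le(2t/D)\,\Omega$. This proves (12), and hence (2).

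**Part 3: Uniformity in $\ell$.** Let $\ell_0=(D\sqrt N\lambda_N)^{1/2}$. Then $\ell_0/(\sqrt N\lambda_N)\to\infty$ and $\ell_0/D\to0$. For $\ell\ge\ell_0$, apply (2). For $\ell<\ell_0$, monotonicity in $\ell$, (2), (4) and lemma 1 place both $\mathcal L_N(D,\ell)$ and $\Omega(D/N,\ell/N)$ between $\lfloor D\rfloor/N$ and $(1+o(1))\,\Omega(D/N,\ell_0/N)$. By lemma 1 with $\eta\to0$ slowly, the last quantity is $(1+o(1))D/N$. ∎

### Proof of theorem 3

Fix a population and a true design $\mu\in\mathcal M$. Write $t_i=t_i^\mu$ and $S=\sum_i(p_i-q_i)^2$.

**1. A deterministic bound.** For any $f\in[0,\bar z]$, apply Hoeffding's lemma to the distribution on $\{0,\bar z\}$ with mean $f$. This gives
$$(f/\bar z)\,\Psi_i(f,\bar z)+(1-f/\bar z)\,\Psi_i(f,0)\le\Psi_{i-1}.$$
In each of the three cases defining $f_i$, it follows that $\Psi_i(f_i,0)$ and $\Psi_i(f_i,\bar z)$ are both at most $\Psi_{i-1}$. Convexity in $z$ gives $\Psi_i\le\Psi_{i-1}$, so $\Psi_N\le1$. Keeping the two terms for $\mu$ and using $\bar z/v_i\le\eta^{-2}$,
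$$\Big|\sum_it_i(Z_i-f_i)\Big|\le\frac L\kappa+\frac{\kappa S}{8\eta^4}.\tag{14}$$

**2. A bound on $S$.** For $\beta,q\in(0,1)$ and $p\in[0,1]$, let $A=p^{1-\beta}q^\beta+(1-p)^{1-\beta}(1-q)^\beta$ and $w=p^{1-\beta}q^\beta/A$. Pinsker's inequality for Bernoulli distributions gives
$$\begin{aligned}-\ln A&=(\ln 2)\{(1-\beta)\mathrm{KL}(w\|p)+\beta\,\mathrm{KL}(w\|q)\}\\&\ge2(1-\beta)(w-p)^2+2\beta(w-q)^2\ \ge\ 2\beta(1-\beta)(p-q)^2.\end{aligned}$$
Applying this to each unit in turn yields
$$\mathbb E\big[(Q(\mathbf X)/\mu(\mathbf X))^\beta e^{2\beta(1-\beta)S}\big]\le1.$$
Since $Q/\mu\ge2^{-D}$, Markov's inequality shows that, with probability at least $1-\alpha/2$,
$$2S\le\frac{D\ln2+\ln(2/\alpha)}{1-\beta}+\frac{\ln(2/\alpha)}\beta.$$
The minimizing $\beta$, which is not random, makes the right side equal to $B$.

**3. The error.** Let $\Delta_i=Z_i(1)-Z_i(0)$. Then $m_i(q_i)=q_iZ_i(1)+(1-q_i)Z_i(0)=Z_i-(X_i-q_i)\Delta_i$. So (3) gives
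$$N(\widehat\theta-\mathrm{ATE})=\sum_i(X_i-p_i)\frac{m_i(q_i)-f_i-(p_i-q_i)\Delta_i}{v_i}+\sum_it_i(Z_i-f_i)-\sum_i\frac{(p_i-q_i)^2\Delta_i}{v_i}.$$
In the first sum, the coefficient of $X_i-p_i$ is determined by $X_1,\dots,X_{i-1}$ and is at most $2\bar z/v_i\le2\eta^{-2}$ in absolute value. By the Azuma–Hoeffding inequality, this sum is at most $\eta^{-2}\sqrt{2N\ln(4/\alpha)}$ in absolute value with probability at least $1-\alpha/2$.

When $2S\le B$, (14) bounds the second sum by $\sqrt{LB}/(2\eta^2)$, and the third is bounded by $B/(2\eta^2)$. The three bounds add up to $NK$. ∎

### Proof of proposition 2

The opening claims and part 1 follow from lemma 1. For the inequality in part 2, monotonicity lets us assume $r>0$. Apply theorem 3 with fair coins as the reference, $\eta=1/2$, $D=dN$ and $\ell=rN$. As $N\to\infty$, it gives $\limsup\mathcal L_N(D,\ell)\le4\ln2\,(d+\sqrt{dr})$. By (2), the left side equals $\Omega(d,r)$.

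For the limit, take $V$ constant and let $U$ be a fair sign. For small $\beta,\gamma>0$, consider two models with
$$\mathbb P(X=x,Y=y\mid U)=\tfrac14\big[1+U\{\gamma(2x-1)\pm\beta(2y-1)\}\big].$$
In both, $O$ is uniform. Their effects are $\mp\beta\gamma/(1-\gamma^2)$. As $\beta,\gamma\to0$,
$$1-H(X\mid U)\sim\frac{\gamma^2}{2\ln2},\qquad I(U;O)\sim\frac{\gamma^2+\beta^2}{2\ln2}.$$
Fix $\epsilon\in(0,1)$, and set $\gamma^2=2(1-\epsilon)d\ln2$ and $\beta^2=2(1-\epsilon)r\ln2$. Then (1) holds once $r$ and $d/r$ are small. So $\Omega(d,r)\ge2\beta\gamma=4(1-\epsilon)(\ln2)\sqrt{dr}$. Let $\epsilon\to0$. ∎

### Proofs of theorem 4 and corollary 1

Both lower bounds use the following lemma, whose second part formalizes table 1.

**Lemma 3.**

1. Every list satisfies $\mathcal L(\mathcal M)\ge(1-\alpha)/\sqrt{2N}$.
2. Let $\xi$ be any random vector in $\{-1,1\}^m$, with $m\le N$. For $u\in\{-1,1\}^m$, let the design $\mu_u$ set $2X_i-1=u_i\xi_i$ for $i\le m$ and toss independent fair coins for the other units. Let $\mathcal M$ consist of these designs and the fair coin design. If an interval of length at most $w$ is valid for $\mathcal M$, then $\mathbb P(|\sum_i\xi_i|\le Nw)\ge1-2\alpha$.

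*Proof.* For part 1, draw all potential outcomes independently and uniformly from $[0,1]$. Given the data, $N\cdot\mathrm{ATE}$ is distributed as a constant plus a sum of $N$ independent uniforms. Ball (1986) shows that hyperplane sections of the unit cube have volume at most $\sqrt2$. Equivalently, this sum has density at most $\sqrt{2/N}$. So an interval of length at most $w$ has average coverage at most $w\sqrt{2N}$.

For part 2, give units $i>m$ zero outcomes and compare two experiments.

- Draw $u$ uniformly, set $Y_i(0)=Y_i(1)=(1+u_i)/2$, and use $\mu_u$. The ATE is zero.
- Draw $\xi$, set $Y_i(1)=1-Y_i(0)=(1+\xi_i)/2$, and use fair coins. The ATE is $\sum_i\xi_i/N$.

In both, $(2X_i-1)(2Y_i-1)=\xi_i$ for $i\le m$, and $\mathbf X$ is uniform and independent of $\xi$. So the data have the same law, and $\xi$ is the same function of the data. A valid interval contains both $0$ and $\sum_i\xi_i/N$ with probability at least $1-2\alpha$. ∎

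*Proof of theorem 4.* For $\ell\le N$, the upper bound follows from theorem 3 with fair coins, because $B\le C_\alpha(D+1)$ and $L\le\ell+1$.

For $\ell>N$, use $\widehat\theta$ with $q_i=f_i=1/2$. By (3) and Hoeffding's inequality, under fair coins its error exceeds $\sqrt{2\ln(2^{D+1}/\alpha)/N}$ with probability at most $\alpha2^{-D}$. Under any design with deficiency at most $D$, this probability is at most $\alpha$.

For the lower bound, write $\ell'=\min\{\ell,N\}$. Part 1 of lemma 3 and (4) account for the terms $\sqrt N$ and $D$. They also account for $\sqrt{D\ell'}$ if $D<4$ or $\ell'<D$. So suppose $4\le D\le\ell'$, and put
$$k=\lfloor D/4\rfloor\ge D/8,\qquad n=\lfloor(\ell'-1)/k\rfloor\ge3\ell'/(8k),\qquad m=kn.$$
Split the first $m$ units into $k$ blocks of size $n$. Let $\xi$ be uniform on the sign vectors whose sum in every block is at least $\sqrt n/2$. By (F2), each $\mu_u$ in lemma 3 has deficiency at most $4k\le D$. The list has at most $2^m+1\le2^\ell$ members. Finally, $\sum_i\xi_i\ge k\sqrt n/2\ge\sqrt{D\ell'}/10$ always holds. Lemma 3 gives $N\mathcal L_N(D,\ell)\ge\sqrt{D\ell'}/10$. ∎

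*Proof of corollary 1.* Let $Q$ be the average of the listed designs. Then $\mu\le2^\ell Q$ for each of them. Each $q_i$ is a weighted average of the $p_i^\mu$, so it lies in $[\eta,1-\eta]$. Theorem 3 with $D=\ell$ gives the upper bound.

For $\ell<2$, the lower bound is part 1 of lemma 3. Otherwise apply part 2 with $m=\lfloor\ell\rfloor-1$ and independent signs with $\mathbb P(\xi_i=1)=1-\eta$. All sequential propensities then lie in $\{\eta,1/2,1-\eta\}$. By Chebyshev's inequality, a valid interval of length at most $w$ must have
$$Nw\ge(1-2\eta)m-\sqrt{N/(1-2\alpha)}.$$
Part 1 of lemma 3 also gives $Nw\ge(1-\alpha)\sqrt{N/2}$. Together these bound $Nw$ below by a multiple of $\sqrt N+\ell$ that depends only on $\alpha$ and $\eta$. ∎
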